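\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Res}{\operatorname{Res}}

\title{A Short Proof for Layered Sampling with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Layered sampling}, due to Ding and Wang, compresses an instance of $k$-median clustering or linear regression with outliers while preserving the objective near a given solution. We give a short proof of its guarantee. One exchange handles the outliers: in the input and in the sample alike, the discarded weight can be moved onto the stored outer points at a small loss. It remains to estimate an ordinary cost without outliers, and for this Hoeffding's inequality and a net suffice. We obtain the error bound with its stated constant, simultaneously for all sizes of the solution range.
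\end{abstract}

\section{Introduction}

A \emph{coreset} of a dataset $P$ is a small weighted set $S$ on which solutions have nearly the same objective values as on $P$. When the objective is a sum over the points, one can sample $S$ and apply a concentration inequality. Outliers make this harder. Each solution now discards its $z$ most expensive points, and the points it discards from $S$ need not be those it discards from $P$.

Ding and Wang~\cite{DW20} showed that a simple construction still works around an initial solution $\tilde C$. It stores the $(1+1/\epsilon)z$ points farthest from $\tilde C$ and samples the others in layers of doubling radius. For every solution within distance $L$ of $\tilde C$, the error is at most $\epsilon$ times the sum of $L$ and the objective value of $\tilde C$. Much of their proof compares the two sets of outliers, which leads us to ask:

\begin{center}
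\emph{can we compare the two objective values without comparing the two sets of outliers?}
\end{center}

\subsection{Our Contributions}

We prove both theorems of~\cite{DW20} in this way, for the same algorithm (Theorems~\ref{thm-med} and~\ref{thm-lr}). Write the objective as the total cost minus the discarded cost. The discarded costs of $P$ and $S$ are both close to one number, the discarded cost of the stored points alone. This holds for every outcome of the sampling. The sample therefore only has to preserve the \emph{total} cost, which is a plain sum.

This observation takes one paragraph (Step~1 of Lemma~\ref{lem-reduce}). With two short estimates, it replaces the case analysis of \cite[Lemmas 4--7 and Claim 1]{DW20}, and it gives the upper and lower bounds together. The only outside tools we use are Hoeffding's inequality and the volume bound for nets.

We also obtain two features of the statements that the argument written in~\cite{DW20} does not supply. That argument ends with $O(\epsilon)$ in place of $\epsilon$, and rescaling $\epsilon$ would enlarge the term $(1+1/\epsilon)z$. Its grid also depends on $L$, so it treats one $L$ at a time. Here the factor is $\epsilon$, and a single event covers all $L>0$.

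\subsection{Related Works}

\textbf{Coresets with outliers.} Wang, Guo and Ding~\cite{WGD21} extend the approach of~\cite{DW20} to Lipschitz losses. They split the input and the coreset into four parts each and argue by cases. Later papers obtain relative error for all solutions, with other constructions, and two of their techniques could be applied to layered sampling.

The first writes the objective as an integral and requires the sample to approximate all unions of $k$ equal balls \cite[Section 3.3]{HJLW23}. This relies on VC theory, and the usual dimension bound $O(kd\log k)$ introduces a factor $\log k$ that Theorem~\ref{thm-med} does not allow. The second writes the objective as a maximum over thresholds by linear programming duality \cite[Lemma 1.1]{HLW26}; see also~\cite{PSSW26}. The sample must then preserve a truncated cost for every threshold. Our proof needs neither reformulation, and the outliers do not enter its probabilistic part.

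Reductions to coresets without outliers appear in \cite{WGD21,JL25,HJLW25}. The closest to our exchange is \cite[Appendix D.2]{HJLW25}, where the outliers of the input and of the coreset are moved into designated subsets. We use the fact that layered sampling already provides such a subset, and that it is the same in $P$ and in $S$. Charging the resulting loss to the stored inliers is an idea of~\cite{DW20}.

\medskip\noindent
\textbf{Coresets without outliers.} Sampling in layers, analysed by a union bound over a discretized solution space, goes back to Chen~\cite{Chen09}. Replacing each point by its initial center when the solution is far away is also a standard device; see, for example, \cite{CSS21}. Lemma~\ref{lem-med} combines these two ideas.

\subsection{Preliminaries}

Let $P\subset\R^d$ consist of $n$ points of unit weight, and let $1\le z<n$ be an integer. We write $x_+=\max\{x,0\}$. As in~\cite{DW20}, $\gamma=z/(n-z)$ and $\tilde O$ hides a factor $\operatorname{polylog}\frac{d}{\gamma\epsilon\eta}$. Logarithms inside asymptotic notation are taken to be at least $1$.

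Let $X$ be a finite set with nonnegative weights $w$ of total at least $z$. A \emph{removal} from $X$ is a function $u$ with $0\le u\le w$ and $\sum_{p\in X}u(p)=z$. For a cost function $f\ge0$, the \emph{discarded cost} and the \emph{objective value} are
\begin{equation}\label{eq-obj}
T(X,f)=\max_{u}\sum_{p\in X}u(p)f(p),\qquad
\Delta(X,f)=\frac1{n-z}\Big(\sum_{p\in X}w(p)f(p)-T(X,f)\Big),
\end{equation}
where $u$ ranges over the removals from $X$. Thus $\Delta(P,f)$ is the average of the $n-z$ smallest values of $f$ on $P$.

\medskip\noindent
\textbf{i. $k$-Median clustering with outliers.} For $C=(c_1,\dots,c_k)\in(\R^d)^k$, put
\[
f_C(p)=\min_j\|p-c_j\|,\qquad \mathcal K_1^{-z}(X,C)=\Delta(X,f_C).
\]

\noindent
\textbf{ii. Linear regression with outliers.} For $h\in\R^d$ and $p=(x_1,\dots,x_{d-1},y)$, put
\[
\Res(p,h)=y-\sum_{j<d}h_jx_j-h_d,\qquad f_h(p)=|\Res(p,h)|,\qquad
\mathcal{LR}_1^{-z}(X,h)=\Delta(X,f_h).
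\]

\noindent
\textbf{Solution range.} For clustering, $\tilde C\pm L$ is the closed ball of radius $L$ around $\tilde C$ in the norm $\max_j\|c_j\|$ on $\R^{kd}$. For regression, $P$ lies in a region $\mathcal R_D=[0,D]^{d-1}\times\R$, and $\tilde h\pm L$ is the set of $h$ with $|\Res(p,h)-\Res(p,\tilde h)|\le L$ for all $p\in\mathcal R_D$.

\medskip\noindent
\textbf{Sampling.} Let $U$ be a uniform sample of $m$ points from a finite set $Q$, with or without replacement. For $g:Q\to\R$, put $\|g\|_\infty=\max_Q|g|$ and
\[
\Err(g)=\frac1{|U|}\sum_{p\in U}g(p)-\frac1{|Q|}\sum_{p\in Q}g(p).
\]
The map $\Err$ is linear, and
\begin{equation}\label{eq-perturb}
|\Err(f)|\le|\Err(g)|+2\|f-g\|_\infty .
\end{equation}
Fix $M$ nonnegative functions on $Q$ before sampling, and call them \emph{tests}. By Hoeffding's inequality \cite[Theorem 2 and Section 6]{Hoe63} and a union bound, with probability at least $1-2Me^{-2m\delta^2}$,
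\begin{equation}\label{eq-test}
|\Err(g)|\le\delta\|g\|_\infty\quad\text{for every test } g.
\end{equation}

\noindent
\textbf{Nets.} Let $0<\sigma\le1$. A ball of radius $A$ in a normed space of dimension $\ell$ has a \emph{$\sigma A$-net} of at most $(3/\sigma)^\ell$ points, that is, a subset within distance $\sigma A$ of every point of the ball. For $A=0$ this is trivial. Otherwise take a maximal subset with pairwise distances above $\sigma A$. The balls of radius $\sigma A/2$ around its points are disjoint and lie in a ball of radius $3A/2$, so comparing volumes gives the bound.

\section{The Layered Sampling Framework}

Algorithm~\ref{alg} states both algorithms of~\cite{DW20} in terms of the cost function $\tilde f$ of the initial solution. We have only added conventions for rounding and ties.

\begin{algorithm}[ht]
\caption{\textsc{Layered Sampling} (Ding and Wang)}\label{alg}
\textbf{Input:} $P$, $z$, a function $\tilde f:P\to[0,\infty)$, $\epsilon\in(0,1)$, and a sample size $m$.
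\begin{enumerate}
\item If $z+\lceil z/\epsilon\rceil\ge n$, return $S=P$. Otherwise let $P_{out}$ consist of the $z+\lceil z/\epsilon\rceil$ points with the largest $\tilde f$, breaking ties arbitrarily, and let $P_H=P\setminus P_{out}$.
\item Put $N=\lceil\log_2(1/\gamma)\rceil$. Choose $r\ge0$ with $\tilde f\le2^Nr$ on $P_H$ and $\tilde f\ge2^Nr$ on $P_{out}$.
\item Split $P_H$ into the layers $P_0=\{\tilde f\le r\}$ and $P_i=\{2^{i-1}r<\tilde f\le2^ir\}$, $1\le i\le N$.
\item If $|P_i|\le m$, let $S_i=P_i$. Otherwise let $S_i$ be a uniform sample of $m$ points from $P_i$.
\end{enumerate}
\textbf{Output:} $S=S_0\cup\dots\cup S_N\cup P_{out}$, with weight $|P_i|/|S_i|$ on each point of $S_i$ and weight $1$ on each point of $P_{out}$.
\end{algorithm}

If the algorithm returns in its first step, the error is zero and $|S|\le(1+1/\epsilon)z+1$, so both theorems below hold. We assume from now on that it does not. Then $N\ge1$, the total weight of $S$ is $n$, and
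\begin{equation}\label{eq-size}
|S|\le(N+1)m+(1+1/\epsilon)z+1 .
\end{equation}
Write $\Err_i$ for the error of the sample $S_i$ of $P_i$, with $\Err_i=0$ if the layer is empty or kept whole. The following deterministic lemma is the only place where outliers appear in the proof.

\begin{lemma}\label{lem-reduce}
Let $f:P\to[0,\infty)$ satisfy $|f-\tilde f|\le L$ on $P$, and suppose that
\begin{equation}\label{eq-layer}
|\Err_i(f)|\le\frac\epsilon2\max\{2^ir,L\}
\end{equation}
for $0\le i\le N$. Then $|\Delta(S,f)-\Delta(P,f)|\le\epsilon\big(\Delta(P,\tilde f)+L\big)$.
\end{lemma}

\begin{proof}
Put $a=(2^Nr-L)_+$ and $b=2^Nr+L$. Then $f\ge a$ on $P_{out}$ and $f\le b$ on $P_H$.

\smallskip
\emph{Step 1: the discarded costs.} Let $X$ be $P$ or $S$. Take an optimal removal from $X$, and move the part of it that lies outside $P_{out}$ onto unremoved weight of $P_{out}$. There is room because $|P_{out}|\ge z$. At most $z$ units move, and each loses at most $b-a$ in cost. Conversely, every removal from $P_{out}$ is a removal from $X$. Hence
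\[
T(P_{out},f)\le T(X,f)\le T(P_{out},f)+z(b-a).
\]
The interval is the same for both choices of $X$, so
\begin{equation}\label{eq-discard}
|T(S,f)-T(P,f)|\le z(b-a).
\end{equation}

\emph{Step 2: the total costs.} For $i\ge1$ and $p\in P_i$ we have $2^ir\le2\tilde f(p)$, so (\ref{eq-layer}) gives $|\Err_i(f)|\le\epsilon(\tilde f(p)+L)$. For $i=0$ it gives $|\Err_0(f)|\le\epsilon L+(r-L)_+$. Since $|P_0|\le n-z\le2^Nz$, we have $|P_0|(r-L)_+\le za$. Therefore
\begin{equation}\label{eq-total}
\Big|\sum_{p\in S}w(p)f(p)-\sum_{p\in P}f(p)\Big|
\le\sum_{i=0}^N|P_i|\,|\Err_i(f)|
\le\epsilon\sum_{p\in P_H}\big(\tilde f(p)+L\big)+za .
\end{equation}

\emph{Step 3: adding up.} Let $B$ be $P_{out}$ without its $z$ points of largest $\tilde f$. Then $|B|\ge z/\epsilon$, and $\tilde f+L\ge b$ on $B$. By (\ref{eq-obj}), (\ref{eq-discard}) and (\ref{eq-total}),
\[
(n-z)\,|\Delta(S,f)-\Delta(P,f)|
\le\epsilon\sum_{p\in P_H}\big(\tilde f(p)+L\big)+zb
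\le\epsilon\sum_{p\in P_H\cup B}\big(\tilde f(p)+L\big).
\]
The set $P_H\cup B$ consists of the $n-z$ points of smallest $\tilde f$. So the right side equals $\epsilon(n-z)\big(\Delta(P,\tilde f)+L\big)$.
\end{proof}

It remains to verify (\ref{eq-layer}) for the two problems. In both we take $\delta=\epsilon/10$.

\section{$k$-Median Clustering with Outliers}

\begin{theorem}[{\cite[Theorem 1]{DW20}}]\label{thm-med}
Let $\epsilon,\eta\in(0,1)$ and $\tilde C\in(\R^d)^k$. Run Algorithm~\ref{alg} with $\tilde f=f_{\tilde C}$ and
\begin{equation}\label{eq-m-med}
m=\Big\lceil\frac{50}{\epsilon^2}\Big(kd\ln\frac{300}{\epsilon^2}+\ln\frac{4(N+1)}\eta\Big)\Big\rceil .
\end{equation}
Then $|S|\le\tilde O(kd/\epsilon^2)+(1+1/\epsilon)z$. With probability at least $1-\eta$, simultaneously for all $L>0$ and all $C\in\tilde C\pm L$,
\[
\big|\mathcal K_1^{-z}(S,C)-\mathcal K_1^{-z}(P,C)\big|\le\epsilon\big(\mathcal K_1^{-z}(P,\tilde C)+L\big).
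\]
\end{theorem}

\begin{remark}
The proof of the error bound applies to every larger $m$. In particular it covers the sample size $O(\epsilon^{-2}kd\log\frac d\epsilon\log\frac N\eta)$ used in~\cite{DW20}, with a large enough constant. The same holds for Theorem~\ref{thm-lr}, with $d$ in place of $kd$.
\end{remark}

We use one consequence of the triangle inequality:
\begin{equation}\label{eq-lip}
|f_C(p)-f_{C'}(p')|\le\|p-p'\|+\max_j\|c_j-c'_j\| .
\end{equation}
It lets us round the centers when $L$ is small, and the points when $L$ is large.

\begin{lemma}\label{lem-med}
Fix $i$. With probability at least $1-\eta/(N+1)$, the function $f_C$ satisfies (\ref{eq-layer}) for all $L>0$ and all $C\in\tilde C\pm L$.
\end{lemma}

\begin{proof}
We may assume $|P_i|>m$. Put $R=2^ir$, and take all sup norms over $P_i$. Split $P_i$ into $k$ clusters by assigning each $p$ to a nearest center $\tilde c(p)$ of $\tilde C$, so that $\|p-\tilde c(p)\|\le R$. The tests are
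\begin{itemize}
\item the functions $f_{C'}$, for $C'$ in a $\delta R$-net of the ball $\tilde C\pm R/\delta$, and
\item the indicator functions of the unions of clusters.
\end{itemize}
There are at most $(3/\delta^2)^{kd}+2^k\le2(300/\epsilon^2)^{kd}$ tests. By (\ref{eq-m-med}), the event (\ref{eq-test}) has probability at least $1-\eta/(N+1)$. Assume that it holds. The ranges $\tilde C\pm L$ grow with $L$, so it suffices to show $|\Err_i(f_C)|\le5\delta L$ for $L\ge R$ and $C\in\tilde C\pm L$.

If $L\le R/\delta$, let $C'$ be a net point nearest to $C$. By (\ref{eq-lip}), $\|f_C-f_{C'}\|_\infty\le\delta R\le\delta L$ and $\|f_{C'}\|_\infty\le R+L+\delta R\le3L$. So (\ref{eq-perturb}) and (\ref{eq-test}) give $|\Err_i(f_C)|\le3\delta L+2\delta L$.

If $L>R/\delta$, put $g(p)=f_C(\tilde c(p))\in[0,L]$. By (\ref{eq-lip}), $\|f_C-g\|_\infty\le R\le\delta L$. Since $g$ is constant on each cluster, every indicator in $g=\int_0^L\mathbf 1_{\{g>t\}}\,dt$ is a test. So $|\Err_i(g)|\le\delta L$ by linearity, and (\ref{eq-perturb}) gives $|\Err_i(f_C)|\le3\delta L$.
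\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-med}]
The size bound follows from (\ref{eq-size}). With probability at least $1-\eta$, the conclusion of Lemma~\ref{lem-med} holds in all $N+1$ layers. For $C\in\tilde C\pm L$ we have $|f_C-f_{\tilde C}|\le L$ by (\ref{eq-lip}), so Lemma~\ref{lem-reduce} gives the error bound.
\end{proof}

\section{Linear Regression with Outliers}

\begin{theorem}[{\cite[Theorem 2]{DW20}}]\label{thm-lr}
Let $\epsilon,\eta\in(0,1)$ and $\tilde h\in\R^d$. Run Algorithm~\ref{alg} with $\tilde f=f_{\tilde h}$ and
\begin{equation}\label{eq-m-lr}
m=\Big\lceil\frac{50}{\epsilon^2}\Big((d+1)\ln\frac{60}{\epsilon}+\ln\frac{2(N+1)}\eta\Big)\Big\rceil .
\end{equation}
Then $|S|\le\tilde O(d/\epsilon^2)+(1+1/\epsilon)z$. With probability at least $1-\eta$, simultaneously for all $L>0$ and all $h\in\tilde h\pm L$,
\[
\big|\mathcal{LR}_1^{-z}(S,h)-\mathcal{LR}_1^{-z}(P,h)\big|\le\epsilon\big(\mathcal{LR}_1^{-z}(P,\tilde h)+L\big).
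\]
\end{theorem}

The residuals lie in a vector space, so by scaling one net serves every $L$.

\begin{proof}
The size bound follows from (\ref{eq-size}). Fix a layer with $|P_i|>m$. The restrictions to $P_i$ of the affine functions on $\R^d$ form a space of dimension at most $d+1$. Let $V$ be its unit ball in the sup norm. The tests are the functions $|v'|$, for $v'$ in a $(\delta/2)$-net of $V$ with at most $(60/\epsilon)^{d+1}$ points. By (\ref{eq-m-lr}), the event (\ref{eq-test}) has probability at least $1-\eta/(N+1)$. On this event, (\ref{eq-perturb}) gives $\big|\Err_i(|v|)\big|\le2\delta$ for every $v\in V$.

For $h\in\tilde h\pm L$, the function $\Res(\cdot,h)/(2^ir+L)$ lies in $V$. Hence
\[
|\Err_i(f_h)|\le2\delta(2^ir+L)\le\frac\epsilon2\max\{2^ir,L\}.
\]
With probability at least $1-\eta$ this holds in all layers, for all $L$ and $h$. Since $|f_h-f_{\tilde h}|\le L$ on $P$, Lemma~\ref{lem-reduce} gives the error bound.
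\end{proof}

\section{Conclusion}

The guarantee of layered sampling follows from an exchange of discarded weight and an estimate of the ordinary cost in each layer. Lemma~\ref{lem-reduce} uses no geometry. It applies to any nonnegative loss that changes by at most $L$ from its initial value, so for another such problem only the estimate (\ref{eq-layer}) has to be proved.

\end{document}
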